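# Statistical Efficiency of Averaged Stochastic ADMM: Penalty Growth and Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one pass of stochastic ADMM, followed by averaging, matches the empirical risk minimizer to first order. The risk is smooth and strongly convex. The regularizer is convex and Lipschitz, with a regular, nondegenerate active manifold. The relaxation parameter lies in $(0,2)$, and the proximal and penalty parameters grow like $k^\gamma$ and $k^\delta$, where $0<\gamma<1$ and $0\le\delta\le\gamma$.

We prove that the average is asymptotically normal and efficient if $\gamma+\delta>1$. For $\delta<\gamma$ this threshold is exact in the worst case. If $\gamma+\delta\le1$, there is a three-dimensional Gaussian location model on which the maximal error has order $n^{-(\gamma+\delta)/2}$ and efficiency does not hold uniformly. For a fixed penalty, $\gamma>1/2$, nondegenerate noise and a unique multiplier, we decide each individual problem: the average is efficient if and only if an algebraic nonresonance condition holds. This condition holds for the generalized lasso and fails on an open set of weighted nuclear norm problems with complex data.

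## 1 Introduction

Stochastic ADMM is a one-pass method for problems of the form
$$
\underset{x\in\mathbb R^d}{\operatorname{minimize}}\ V(x):=f(x)+g(Ax),\qquad f(x)=\mathbb E_\xi f(x,\xi),\tag{1.1}
$$
where $A\in\mathbb R^{m\times d}$ and $g$ is typically nonsmooth. It introduces a variable $z=Ax$ with multiplier $\lambda$. Each step uses one new independent sample $\xi_k$ and one proximal map of $g$.

Li [15] and Zhou, Yuan, Li and Sun [26] collect the standard, linearized and gradient-based variants in one scheme, *G-sADMM*. With step-dependent parameters, it is defined by the optimality conditions
$$
M_k(x_{k+1}-x_k)+F_k+A^\top(\lambda_k+\rho_kr_k)=0,\tag{1.2a}
$$
$$
\lambda_{k+1}-\lambda_k+\rho_k(z_{k+1}-z_k)=\alpha\rho_kr_k,\qquad \lambda_{k+1}\in\partial g(z_{k+1}),\tag{1.2b}
$$
where
$$
r_k=Ax_{k+1}-z_k,\qquad M_k=\tau_kI-\omega\rho_kA^\top A,\qquad F_k=\omega_1f'(x_k,\xi_k)+(1-\omega_1)f'(x_{k+1},\xi_k).
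$$
Here $\rho_k$ is the penalty, $\tau_k$ is the proximal parameter and $\alpha$ is the relaxation parameter. The numbers $\omega,\omega_1\in[0,1]$ select the variant:

- $\tau_k=\omega=\omega_1=0$ gives standard stochastic ADMM;
- $\omega=1$ and $\omega_1=0$ give linearized ADMM;
- $\omega=\omega_1=1$ gives gradient-based ADMM.

For smooth $g$ and large penalty, [15] models (1.2) by a preconditioned stochastic gradient flow and uses the model to discuss parameter schedules. The parameters enter that model only through the matrix $\tau_kI+(1/\alpha-\omega)\rho_kA^\top A$. It therefore suggests that the penalty hardly matters once $\rho_k\ll\tau_k$.

We study schedules for nonsmooth $g$ by the usual statistical criterion. Is $\bar x_n=\frac1n\sum_{k\le n}x_k$ equivalent, up to $o_P(n^{-1/2})$, to the exact minimizer of the empirical risk? If so, we call it *efficient*. The answer depends on the penalty, even when $\rho_k\ll\tau_k$.

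## 2 Main results

Let $\tau_k=\tau k^\gamma$ and $\rho_k=\rho k^\delta$, with $0<\gamma<1$ and $0\le\delta\le\gamma$, and let $\alpha\in(0,2)$. We assume that $f$ is smooth and strongly convex, that $g$ is convex and Lipschitz with a regular, nondegenerate active manifold, and that $M_k\succeq0$ for large $k$. Section 3.1 gives the precise conditions.

(i) **Efficiency.** If $\gamma+\delta>1$, then $\bar x_n$ is efficient (Theorem 3.1). If the multiplier is also unique, the averaged multiplier is asymptotically normal. One further proximal step then gives an efficient estimator that lies on the active manifold with probability tending to one (Corollary 3.1).

(ii) **The threshold is exact in the worst case.** If $\delta<\gamma$ and $\gamma+\delta\le1$, there is a one-parameter family of problems, with fixed $g$ and $A$, on which the maximal bias of $\bar x_n$ has order $n^{-(\gamma+\delta)/2}$ (Theorem 3.2). For the choice $\gamma=1/2$, $\delta=0$, used for convex losses in [18], this is $n^{-1/4}$.

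(iii) **A criterion for fixed penalty.** Suppose $\delta=0$, $\gamma>1/2$, the noise is nondegenerate and the multiplier is unique. Then $\bar x_n$ is efficient if and only if the problem is *nonresonant* (Theorem 3.3). This condition involves only $A$ and the geometry of the active manifold at the solution.

The mechanism is as follows. At a kink of $g$, the multiplier and the normal component of $x_k$ form a system of oscillators driven by the sampling noise. Their amplitudes have orders $1$ and $(\rho_k\tau_k)^{-1/2}$. Curvature of the active manifold turns their product into a tangential force. This force averages out unless two frequencies are equal or nearly equal.

### 2.1 Contributions

To our knowledge, Theorem 3.1 is the first efficiency theorem of Polyak–Juditsky type for nonsmooth stochastic ADMM. The iteration cannot be linearized at the solution, because the multiplier need not converge. We use two quadratic identities to control the one nonlinear term that survives averaging.

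Theorems 3.2 and 3.3 separate stochastic ADMM from stochastic subgradient and proximal gradient methods. Under regularity conditions of the same kind, those methods are efficient for every step size exponent in $(1/2,1)$ [4]. For ADMM with a fixed penalty, no exponent in that range works for all such problems.

### 2.2 Related work

Stochastic and online ADMM were introduced in [18, 22, 24]. These papers and later work such as [5] bound objective values and residuals. Diffusion models for smooth problems appear in [15, 26]. Our energy inequality is a version of the standard one for proximal ADMM [9]. Rotating trajectories of deterministic ADMM near an active manifold are studied in [20].

Efficiency by averaging is due to Ruppert [21] and Polyak and Juditsky [19]. Duchi and Ruan [6] give the local minimax bound for constrained problems and show that dual averaging can miss it when the constraints are curved. The closest positive result is that of Davis, Drusvyatskiy and Jiang [4], from whom we take the strong (a) condition. They treat stochastic forward–backward methods, which carry no multiplier as a state variable. Na and Mahoney [16] prove primal–dual limit theorems for stochastic SQP with smooth equality constraints.

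We also use partial smoothness [8, 14], averaging over fast rotations [11, 13], reflected equations in convex sets [3, 23], approximation by finitely dependent variables through coupling [2, 25], and the Poisson equation method for asymptotic variances [1].

## 3 Efficiency of averaged stochastic ADMM

### 3.1 Active manifolds, efficiency, and resonance

Let $x^*$ minimize $V$ and put $z^*=Ax^*$. A bar on a sequence denotes its average over $1\le k\le n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.

**Assumption I.** Each $f(\cdot,\xi)$ is convex, and its gradient is Lipschitz with a constant independent of $\xi$. The risk $f$ is strongly convex, and
$$f'(x)=f'(x^*)+H(x-x^*)+O(|x-x^*|^2).$$
The noise $\nu_k=f'(x^*,\xi_k)-f'(x^*)$ has a finite fourth moment and covariance $\Sigma$.

**Assumption II.** The function $g:\mathbb R^m\to\mathbb R$ is convex and Lipschitz. There is a $C^3$ manifold $\mathcal M$ through $z^*$, with tangent space $T$ and normal space $N$ at $z^*$. Let $P$ and $P^\perp$ be the projections onto $N$ and $T$, and put $B=PA:\mathbb R^d\to N$. We require:

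1. *Partial smoothness.* The restriction $g|_{\mathcal M}$ is $C^3$, the map $\partial g$ is continuous at $z^*$ along $\mathcal M$, and the affine hull of $\partial g(z^*)$ is a translate of $N$.
2. *Strict complementarity.* Some $\lambda^*\in\operatorname{ri}\partial g(z^*)$ satisfies $f'(x^*)+A^\top\lambda^*=0$.
3. *Strong (a) regularity* [4]. For $z\in\mathbb R^m$ and $\hat z\in\mathcal M$ near $z^*$, and $\lambda\in\partial g(z)$,
$$|P_{T_{\hat z}\mathcal M}\lambda-\nabla_{\mathcal M}g(\hat z)|\le C|z-\hat z|.$$
4. Either $B$ is onto $N$, or $\mathcal M$ is affine.

Given conditions 1 and 2, $B$ is onto exactly when the multiplier is unique.

**Assumption III.** We have $\alpha\in(0,2)$, $\tau_k=\tau k^\gamma$ and $\rho_k=\rho k^\delta$, with $\rho>0$, $0<\gamma<1$ and $0\le\delta\le\gamma$. If $\delta<\gamma$, then $\tau>0$. If $\delta=\gamma$, then $\tau\ge\omega\rho\|A\|^2$, and either $\tau>0$ or $A$ is injective. The starting point is deterministic, with $z_1=Ax_1$ and $\lambda_1\in\partial g(z_1)$.

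The case $\delta=\gamma$ keeps $\tau_k/\rho_k$ fixed, as in [15]. It includes standard stochastic ADMM.

Near $z^*$, write $\mathcal M=\{z^*+p-\varphi(p):p\in T\}$, where $\varphi:T\to N$ and its derivative vanish at $0$. Put $\chi(p)=g(z^*+p-\varphi(p))-\langle\lambda^*,p-\varphi(p)\rangle$, and define
$$
Q=\nabla^2\chi(0),\qquad K(\mu)=\nabla^2\langle\mu,\varphi\rangle(0)\quad(\mu\in N).
$$
We extend both operators by zero on $N$. The map $K$ describes the curvature of $\mathcal M$. Since $0$ minimizes $\chi$, we have $Q\succeq0$. Let $\Pi$ be the projection onto $\ker B$, and put
$$
\Gamma=\big(\Pi(H+A^\top QA)\Pi\big)^\dagger,\qquad R_n=\bar x_n-x^*+\Gamma\bar\nu_n .
$$
Under standard smoothness conditions, the empirical risk minimizer equals $x^*-\Gamma\bar\nu_n+o_P(n^{-1/2})$, and the covariance $\Gamma\Sigma\Gamma$ is locally minimax optimal [4, 6]. These facts motivate the next definition and are not used in the proofs.

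**Definition 3.1.** The average is *efficient* if $\sqrt nR_n\to0$ in probability. It is *uniformly efficient* on a family of problems if $\sqrt n\sup\mathbb E|R_n|\to0$, where the supremum is over the family.

Efficiency implies $\sqrt n(\bar x_n-x^*)\Rightarrow\mathcal N(0,\Gamma\Sigma\Gamma)$.

**Definition 3.2.** The problem is *nonresonant* if
$$
\langle Au,K(\mu)AA^\top\mu'\rangle=\langle Au,K(\mu')AA^\top\mu\rangle\tag{3.1}
$$
for all $u\in\ker B$ and all $\mu,\mu'\in N$ that lie in a common eigenspace of $BB^\top$.

This holds if $\mathcal M$ is affine, if $A=I$, or if the eigenvalues of $BB^\top$ are simple. In terms of the bilinear map
$$
\Xi(x,\mu)=\Gamma A^\top K(\mu)Ax,
$$
condition (3.1) reads $\Xi(B^\top\mu',\mu)=\Xi(B^\top\mu,\mu')$.

### 3.2 Main results

Put $\varepsilon_n=n^{-\gamma}+n^{\gamma/2-1}$. This is $o(n^{-1/2})$ when $\gamma>1/2$.

**Theorem 3.1 (Efficiency).** Under Assumptions I–III, the following hold.

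(a) We have $\mathbb E|R_n|\le C(\varepsilon_n+n^{-(\gamma+\delta)/2})$. In particular, $\bar x_n$ is efficient if $\gamma+\delta>1$.

(b) If the problem is nonresonant, then $\mathbb E|R_n|\le C\varepsilon_n$. In particular, $\bar x_n$ is then efficient whenever $\gamma>1/2$.

(c) Suppose $B$ is onto. Let $(x_n^\circ,\mu_n^\circ)\in\mathbb R^d\times N$ solve
$$(H+A^\top QA)x+B^\top\mu=-\bar\nu_n,\qquad Bx=0.$$
Then $\mathbb E|\bar\lambda_n-\lambda^*-\mu^\circ_n-QAx_n^\circ|\le C(\varepsilon_n+n^{-(\gamma+\delta)/2})$.

**Corollary 3.1.** Under Assumptions I–III, suppose that $B$ is onto and $\gamma+\delta>1$. Then $\hat z_n=\operatorname{prox}_g(\bar z_n+\bar\lambda_n)$ satisfies
$$\mathbb P(\hat z_n\in\mathcal M)\to1,\qquad \hat z_n=z^*-A\Gamma\bar\nu_n+o_P(n^{-1/2}).$$

For the lower bound, number the coordinates from $0$. Let $\psi$ be the Huber function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise. For $0<\kappa\le1$ and $|\theta|\le1/2$, consider
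$$
\begin{aligned}
&f(x,\xi)=\tfrac12|x-\xi|^2,\qquad \xi\sim\mathcal N\big(((1+\kappa)\theta,0,0),\operatorname{diag}(1,0,1)\big),\\
&Ax=(x^{(0)},x^{(1)},x^{(2)},x^{(2)}),\\
&g(z)=\max\big\{z^{(1)}+\kappa\psi(z^{(0)}+z^{(3)}),\ -z^{(1)}+\kappa\psi(z^{(0)}-z^{(3)})\big\}+|z^{(2)}|.
\end{aligned}\tag{3.2}
$$
These problems satisfy Assumptions I and II, with $B$ onto and $x^*=(\theta,0,0)$. Only the mean of the data depends on $\theta$. We start the algorithm at the origin.

**Theorem 3.2 (Sharpness).** Fix parameters as in Assumption III, with $\delta<\gamma$. There are $\kappa\in(0,1]$ and $c,C,C_0>0$ such that, in (3.2), for all large $n$,
$$
\mathbb E_\theta\bar x_n^{(0)}-\theta\le-\frac{c}{\theta n^\gamma}+C\varepsilon_n
\qquad\text{whenever } C_0n^{-(\gamma-\delta)/2}\le\theta\le\tfrac12.\tag{3.3}
$$
Consequently, for every $\theta_0\in(0,1/2]$, the average is uniformly efficient on $\{|\theta|\le\theta_0\}$ if and only if $\gamma+\delta>1$. If $\gamma+\delta\le1$, then
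$$
\sup_{|\theta|\le\theta_0}\mathbb E_\theta|\bar x_n-x^*|\asymp n^{-(\gamma+\delta)/2}.
$$

The last iterate already has error $O(n^{-\gamma/2})$, by Lemma 4.2 below. With a fixed penalty, averaging therefore does not improve this order in the worst case.

### 3.3 Continuous dynamics at a fixed penalty

Let $\delta=0$, let $B$ be onto, and let $\Sigma\succ0$. On pairs $w=(y,\mu)\in\mathbb R^d\times N$, define the skew-symmetric map
$$J(y,\mu)=(-B^\top\mu,By).$$
Let $\mathbb G$ be the closure of $\{e^{tJ}:t\in\mathbb R\}$, with Haar probability measure $dU$. Put $\mathcal C=\partial g(z^*)-\lambda^*$ and
$$
\mathcal W=\{w:Uw\in\mathbb R^d\times\mathcal C\text{ for all }U\in\mathbb G\}.
$$
This is a closed convex neighborhood of $0$. Define
$$
\mathcal L(y,\mu)=\tfrac12\big\langle y,\big(H+\rho B^\top B+A^\top(Q+K(\mu))A\big)y\big\rangle,\qquad b=\frac{1}{\alpha\rho}(\nabla_y\mathcal L,-\nabla_\mu\mathcal L),
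$$
and the group averages
$$
\bar b(w)=\int U^\top b(Uw)\,dU,\qquad \bar\Sigma=\int U^\top\operatorname{diag}(\Sigma,0)U\,dU,\qquad \bar\Xi(w)=\int\Xi(Uw)\,dU.
$$
Consider the normally reflected equation
$$
dW_t=-\bar b(W_t)\,dt+\bar\Sigma^{1/2}d\mathsf B_t-dL_t,\qquad W_t\in\mathcal W.\tag{3.4}
$$
Here $\mathsf B$ is a Brownian motion, and $L$ is continuous with locally bounded variation and satisfies $\langle W_t-w',dL_t\rangle\ge0$ for all $w'\in\mathcal W$. Section 4.5 shows that (3.4) has a unique stationary solution $W$.

**Theorem 3.3 (Fixed penalty).** Under Assumptions I–III, let $\delta=0$ and $\gamma>1/2$. Suppose that $B$ is onto and $\Sigma\succ0$. Then
$$
\sqrt n(R_n-\mathbb ER_n)\Rightarrow\mathcal N(0,\Sigma_{\rm res}),\qquad
\Sigma_{\rm res}=\frac1{(\alpha\rho)^2}\int_{\mathbb R}\operatorname{Cov}\big(\bar\Xi(W_0),\bar\Xi(W_t)\big)\,dt.
$$
Moreover, the following are equivalent: $\bar x_n$ is efficient; $\Sigma_{\rm res}=0$; the problem is nonresonant.

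## 4 Proofs of the theorems and the corollary

Replace $f(x,\xi)$ by $f(x^*+x,\xi)+\langle\lambda^*,Ax\rangle$ and $g(z)$ by $g(z^*+z)-\langle\lambda^*,z\rangle$. This only translates the iterates. We may therefore assume that $x^*$, $z^*$, $\lambda^*$ and $f'(0)$ all vanish.

Write $\Delta a_k=a_{k+1}-a_k$, $\mu_k=P\lambda_k$, $\eta_k=k^{-\gamma}$ and $r_0=0$. The multipliers are bounded because $g$ is Lipschitz, and $c\le\rho_k\le C/\eta_k$. Every iterate has a finite fourth moment, so finitely many initial steps can be ignored.

### 4.1 Preliminary estimates

**Lemma 4.1.** For all $z\in\mathbb R^m$ and $\lambda\in\partial g(z)$,
$$
c|Pz|\le\langle\lambda,z\rangle,\qquad |P^\perp\lambda-Qz-K(P\lambda)z|\le C(|Pz|+|z|^2),\qquad |P^\perp\lambda|\le C|z|.
$$

*Proof.* Monotonicity gives $\langle\lambda,z\rangle\ge\langle\mu',z\rangle$ for all $\mu'\in\partial g(0)$. This set contains a ball of $N$ centered at $0$, which proves the first bound.

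For small $z$, put
$$p=P^\perp z,\qquad \hat z=p-\varphi(p)\in\mathcal M,\qquad \zeta=z-\hat z=Pz+\varphi(p)\in N.$$
Test the strong (a) condition against the tangent vectors $p'-D\varphi(p)p'$, $p'\in T$. This gives
$$P^\perp\lambda=\nabla\chi(p)+D\varphi(p)^\top P\lambda+O(|\zeta|).$$
Taylor expansion proves the other two bounds near $0$. Away from $0$, they hold because $\lambda$ is bounded. ∎

By (1.2b) and $\langle\Delta\lambda_k,\Delta z_k\rangle\ge0$, we have $|\Delta\lambda_k|\le\alpha\rho_k|r_k|$ and $|\Delta z_k|^2\le\alpha\langle\Delta z_k,r_k\rangle$. Hence
$$
|Ax_{k+1}-z_{k+1}|^2=|r_k-\Delta z_k|^2\le|r_k|^2-(2/\alpha-1)|\Delta z_k|^2.\tag{4.1}
$$
In particular, $|Ax_k-z_k|\le|r_{k-1}|$ and $|A\Delta x_k|\le|r_k|+|r_{k-1}|$. Define the dissipation
$$
\mathcal D_k=|x_k|^2+|z_k|^2+|Pz_k|+\rho_k(|r_k|^2+|r_{k-1}|^2)+|\Delta x_k|^2/\eta_k.
$$
Note that $|x_{k+1}|^2+|z_{k+1}|^2\le C\mathcal D_k$.

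**Lemma 4.2.** We have $\|x_k\|_4\le C\eta_k^{1/2}$ and $\|z_k\|_4+\|r_k\|_4\le C\rho_k^{-1/2}$. For all $i\le j$,
$$\sum_{k=i}^j\mathbb E\mathcal D_k\le C\Big(1+\sum_{k=i}^j\eta_k\Big).$$

*Proof.* Let
$$\mathcal E_k=\langle x_k,M_kx_k\rangle+\frac{|\lambda_k+\rho_kz_k|^2}{\alpha\rho_k}.$$
Pair (1.2a) with $2x_{k+1}$ and use $Ax_{k+1}=z_k+r_k$. Then square the relation $\lambda_{k+1}+\rho_kz_{k+1}=\lambda_k+\rho_kz_k+\alpha\rho_kr_k$. The cross terms cancel. After accounting for the change of parameters, we obtain
$$
\begin{aligned}
\Delta\mathcal E_k\le{}&-2\langle F_k,x_{k+1}\rangle-2\langle\lambda_k,z_k\rangle-(2-\alpha)\rho_k|r_k|^2-\langle\Delta x_k,M_k\Delta x_k\rangle\\
&+\Delta\tau_k|x_{k+1}|^2+\alpha^{-1}\Delta\rho_k|z_{k+1}|^2.
\end{aligned}\tag{4.2}
$$
This inequality uses only the linear relations in (1.2). Its last line is $o(1)\mathcal D_k$.

Let $m_k=-2\langle f'(x_k,\xi_k)-f'(x_k),x_k\rangle$, a martingale difference. For any fixed $\epsilon>0$ and large $k$, Assumption I and Young's inequality give
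$$
-2\langle F_k,x_{k+1}\rangle\le-c|x_k|^2+m_k+\epsilon|\Delta x_k|^2/\eta_k+C_\epsilon\eta_k|\nu_k|^2.
$$
By Assumption III, $M_k\succeq0$ and $M_k+\rho_kA^\top A\succeq cI/\eta_k$ for large $k$. Put $\mathcal E_k^+=\mathcal E_k+(1-\alpha/2)\rho_{k-1}|r_{k-1}|^2$. Lemma 4.1, (4.1) and (4.2) now yield
$$
\mathcal E^+_{k+1}\le\mathcal E_k^+-c\mathcal D_k+m_k+C\eta_k|\nu_k|^2.\tag{4.3}
$$
Since $\langle\lambda_k,z_k\rangle\ge0$ and $\lambda_k$ is bounded,
$$
c\big(|x_k|^2/\eta_k+\rho_k|z_k|^2+\rho_k|r_{k-1}|^2\big)\le\mathcal E_k^+\le C(1+\mathcal D_k/\eta_k).
$$
Therefore
$$0\le\mathcal E_{k+1}^+\le(1-c\eta_k)\mathcal E_k^++m_k+C\eta_k(1+|\nu_k|^2).$$
Taking expectations bounds $\mathbb E\mathcal E_k^+$. The conditional variance of $m_k$ is at most $C(\eta_k\mathcal E_k^++\eta_k^2(\mathcal E_k^+)^2)$, so squaring bounds $\mathbb E(\mathcal E_k^+)^2$ as well. Summing (4.3) proves the last assertion. ∎

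### 4.2 Proof of Theorem 3.1 and Corollary 3.1

Write $a_k\equiv a_k'$ if $\mathbb E|\sum_{k\le n}(a_k-a'_k)|\le Cn\varepsilon_n$ for all $n$. The sequence $n\varepsilon_n=n^{1-\gamma}+n^{\gamma/2}$ is increasing. We have $a_k\equiv0$ in each of the following cases.

- $\sum_{k\le n}\mathbb E|a_k|\le Cn\varepsilon_n$. By Lemma 4.2, this covers terms of size $O(\eta_k+\mathcal D_k+\mathcal D_{k+1})$. Examples are bounded random multiples of $\Delta x_k$, $Pz_k$, $\eta_k\rho_kr_k$ and $\eta_k\rho_kr_{k-1}$.
- $a_k$ is a martingale difference with $\mathbb E|a_k|^2\le C\eta_k$.
- $a_k=\Delta a_k'$ with $\mathbb E|a'_k|\le Ck^{\gamma/2}$.

By Abel summation, $\equiv$ is also preserved by deterministic sequences of linear maps with bounded total variation.

**Step 1: reduction to one bilinear term.** Put $\pi_k=M_kx_k+\alpha^{-1}A^\top(\lambda_k+\rho_kz_k)$. Then $\|\pi_k\|_2\le Ck^{\gamma/2}$, and (1.2) gives
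$$
\Delta\pi_k=-F_k-A^\top\lambda_k+\big[\Delta M_kx_{k+1}+\alpha^{-1}\Delta\rho_kA^\top z_{k+1}\big].\tag{4.4}
$$
The bracket has $L^2$ norm $O(k^{\gamma/2-1})$. Also
$$
F_k=\nu_k+Hx_k+\beta_k+O(|x_k|^2+|\Delta x_k|),\tag{4.5}
$$
where $\beta_k=f'(x_k,\xi_k)-f'(x_k)-\nu_k$ is a martingale difference of size $O(|x_k|)$. Finally, $\alpha r_k=\Delta\lambda_k/\rho_k+\Delta z_k\equiv0$. It follows that
$$
\nu_k+Hx_k+A^\top\lambda_k\equiv0,\qquad Ax_k\equiv z_k,\qquad Bx_k\equiv0.\tag{4.6}
$$

We next show that $P^\perp r_k\mu_k^\top\equiv0$. Write
$$\alpha r_k=\Delta\lambda_k/\rho_k+A\Delta x_{k+1}-\Delta r_k.$$
Apply the product rule $\Delta a_k\,\mu_k^\top=\Delta(a_k\mu_k^\top)-a_{k+1}\Delta\mu_k^\top$ with $a_k=P^\perp\lambda_k$ and with $a_k=r_k$. Since $|\Delta\mu_k|\le\alpha\rho_k|r_k|$, the terms that do not telescope are
$$O\big(|z_{k+1}||r_k|+|\Delta x_{k+1}|+\rho_k|r_{k+1}||r_k|\big),$$
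and they are equivalent to zero. Lemma 4.1 now gives
$$
P^\perp\lambda_k\equiv QAx_k+K(\mu_k)Ax_k.\tag{4.7}
$$
Insert this into (4.6) and apply $\Gamma$. We have $\Gamma B^\top=0$, $x_k\equiv\Pi x_k$ and $\Gamma(H+A^\top QA)\Pi=\Pi$. Thus
$$
x_k+\Gamma\nu_k\equiv-\Xi(x_k,\mu_k).\tag{4.8}
$$
If $\mathcal M$ is affine, then $\Xi=0$, and (a) and (b) follow. From now on, assume that $B$ is onto.

**Step 2: two quadratic identities.** Let $X_k=x_k\mu_k^\top$, viewed as a map from $N$ to $\mathbb R^d$. Let $\operatorname{sym}$ denote the symmetric part of a matrix. We have
$$
BX_k\equiv Pr_k\mu_k^\top\equiv(\alpha\rho_k)^{-1}\Delta\mu_k\,\mu_k^\top.\tag{4.9}
$$
Now $2\operatorname{sym}(\Delta\mu_k\mu_k^\top)=\Delta(\mu_k\mu_k^\top)-\Delta\mu_k\Delta\mu_k^\top$ and $|\Delta\mu_k|^2/\rho_k\le C\mathcal D_k$. Hence
$$
\operatorname{sym}(BX_k)\equiv0.\tag{4.10}
$$

Similarly, $\eta_k\Delta(\pi_k\pi_k^\top)\equiv0$ by summation by parts, because $\eta_k\mathbb E|\pi_k|^2\le C$. Since $\mathbb E|\Delta\pi_k|^2\le C$, this gives $\operatorname{sym}(\eta_k\pi_k\Delta\pi_k^\top)\equiv0$.

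By (4.4), $\Delta\pi_k=-\nu_k-B^\top\mu_k+O(\mathcal D_k^{1/2})$. The first term contributes a martingale difference with variance $O(\eta_k)$. The last contributes $O(\eta_k^2|\pi_k|^2+\mathcal D_k)$. Furthermore,
$$
\eta_k\pi_k=S_kx_k+O(\eta_k+\eta_k\rho_k|r_{k-1}|),\qquad S_k=\tau I+\eta_k\rho_k(1/\alpha-\omega)A^\top A.
$$
We conclude that $\operatorname{sym}(S_kX_kB)\equiv0$. The matrices $S_k$ have bounded variation and a positive definite limit.

For $S\succ0$, the map $X\mapsto(BX,\operatorname{sym}(SXB))$ is injective. Indeed, if both components vanish, then $X^\top SXB=-X^\top B^\top X^\top S=0$. Since $B$ is onto, $X^\top SX=0$, so $X=0$. The map has a left inverse that depends smoothly on $S$.

By (4.9), $\eta_k\rho_kBX_k\equiv0$. Applying the left inverse gives $\eta_k\rho_kX_k\equiv0$. If $\delta=\gamma$, this says that $X_k\equiv0$. Otherwise it allows us to replace $S_k$ by $\tau I$, where $\tau>0$. In both cases,
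$$
\operatorname{sym}(X_kB)\equiv0.\tag{4.11}
$$

**Step 3: conclusion.** Apply the left inverse with $S=I$ to (4.9) and (4.11). It shows that $X_k$ is equivalent to a fixed linear function of $Pr_k\mu_k^\top$. By Cauchy–Schwarz,
$$
\sum_{k\le n}\mathbb E|r_k|\le\Big(\sum_{k\le n}\rho_k^{-1}\Big)^{1/2}\Big(\sum_{k\le n}\mathbb E\mathcal D_k\Big)^{1/2}\le Cn^{1-(\gamma+\delta)/2}.
$$
So $\mathbb E|\bar X_n|\le C(\varepsilon_n+n^{-(\gamma+\delta)/2})$. Part (a) follows from (4.8). Part (c) follows from (4.6) and (4.7), because the linear system in (c) is invertible.

For (b), suppose that a matrix $X$ satisfies $\operatorname{sym}(XB)=0$ and $\operatorname{sym}(BX)=0$. Multiplying the first equation by $\Pi$ gives $\Pi X=0$, so $X=B^\top\Omega$ for some $\Omega$. The first equation then says that $\Omega$ is skew-symmetric. The second says that $\Omega$ commutes with $BB^\top$.

Such $X$ are therefore spanned by the matrices $B^\top(\mu'\mu^\top-\mu\mu'^\top)$, with $\mu,\mu'$ in a common eigenspace. Nonresonance says that the linear map $x\mu^\top\mapsto\Xi(x,\mu)$ vanishes on this span. It is then a linear function of $\operatorname{sym}(BX)$ and $\operatorname{sym}(XB)$. By (4.10) and (4.11), $\Xi(x_k,\mu_k)\equiv0$, which proves (b). ∎

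**Remark 4.1.** The constant in (a) does not involve gaps between singular values. It depends on $g$ only through its Lipschitz constant, the constants of Lemma 4.1, the norms of $Q$ and $K$, and the smallest positive singular value of $B$.

**Proof of Corollary 3.1.** Put $\hat\lambda_n=\bar z_n+\bar\lambda_n-\hat z_n\in\partial g(\hat z_n)$. By Theorem 3.1, (4.6) and nonexpansiveness, $\hat z_n$ and $\hat\lambda_n$ are $O_P(n^{-1/2})$. Lemma 4.1, (4.7) and the bound on $\bar X_n$ give $P\hat z_n=O_P(1/n)$ and
$$
(I+Q)P^\perp\hat z_n=P^\perp(\bar z_n+\bar\lambda_n)+O_P(1/n)=(I+Q)P^\perp A\bar x_n+o_P(n^{-1/2}).
$$
Since $B\bar x_n=o_P(n^{-1/2})$, this proves the expansion. Under partial smoothness and strict complementarity, every pair $(z,\lambda)$ in the graph of $\partial g$ sufficiently close to $(z^*,\lambda^*)$ has $z\in\mathcal M$ [8]. Hence $\mathbb P(\hat z_n\in\mathcal M)\to1$. ∎

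### 4.3 The oscillator form of the iteration

Let $\delta<\gamma$, and define $J$ as in Section 3.3. Put
$$
s_k=\sqrt{\alpha\rho_k/\tau_k},\qquad \vartheta_k=\sum_{j<k}s_j,\qquad y_k=\sqrt{\alpha\rho_k\tau_k}\,x_k,\qquad w_k=(y_k,\ \mu_k+\rho_kPz_k).
$$

**Lemma 4.3.** We have
$$w_{k+1}=e^{s_kJ}w_k-s_k(\nu_k,0)+e_k,\qquad |e_k|\le C\rho_k(\eta_k+\mathcal D_k+\mathcal D_{k+1}).$$

*Proof.* With $\hat y_{k+1}=\sqrt{\alpha\rho_k\tau_k}\,x_{k+1}$, equations (1.2) give
$$
\begin{aligned}
\hat y_{k+1}-y_k&=-s_k\big[F_k+B^\top\mu_k+A^\top P^\perp\lambda_k+\rho_kA^\top r_k-\omega\rho_kA^\top A\Delta x_k\big],\\
\Delta\mu_k+\rho_kP\Delta z_k&=s_kB\hat y_{k+1}-\alpha\rho_kPz_k.
\end{aligned}\tag{4.12}
$$
The bracket equals $\nu_k+B^\top\mu_k+O(\sqrt{\rho_k\mathcal D_k})$, and $s_k^2\asymp\rho_k\eta_k$. Also $s_kB\hat y_{k+1}=s_kBy_k+O(\rho_k|\Delta x_k|)$. The change of parameters contributes $O(s_k|x_{k+1}|+|Pz_{k+1}|)$.

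This proves the claim with $I+s_kJ$ in place of $e^{s_kJ}$. The difference between the two is $O(s_k^2|Jw_k|)$. It obeys the stated bound because $s_k|By_k|\le C\rho_k(|r_{k-1}|+|Pz_k|)$. ∎

### 4.4 Proof of Theorem 3.2

Coordinates with superscripts refer to the untranslated problem (3.2). Put $\phi_\pm=\frac12[\psi(z^{(0)}+z^{(3)})\pm\psi(z^{(0)}-z^{(3)})]$. Then
$$g=\kappa\phi_++|z^{(1)}+\kappa\phi_-|+|z^{(2)}|.$$
Near $z^*=(\theta,0,0,0)$, we have $\phi_-=z^{(0)}z^{(3)}$ and $\phi_+=\frac12[(z^{(0)})^2+(z^{(3)})^2]$. Assumption II holds with
$$\mathcal M=\{z^{(1)}+\kappa z^{(0)}z^{(3)}=z^{(2)}=0\},\qquad \lambda^*=(\kappa\theta,0,0,0).$$
An orthonormal basis of $N$ is
$$\mathbf n=(0,1,0,\kappa\theta)/\sqrt{1+\kappa^2\theta^2},\qquad \mathbf n'=(0,0,1,0).$$
The eigenvectors of $BB^\top$ are $\mathbf n\pm\mathbf n'$, with eigenvalues $\sigma_\pm^2=1\pm\kappa\theta/\sqrt{1+\kappa^2\theta^2}$. The constants in Lemmas 4.1–4.3, (4.6) and Theorem 3.1(a) are uniform in $\theta$ and $\kappa$.

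Every $\lambda\in\partial g(z)$ satisfies
$$|\lambda^{(1)}|\le1,\qquad \lambda^{(1)}(z^{(1)}+\kappa\phi_-)\ge0,\qquad \lambda^{(i)}=\kappa\partial_i\phi_++\kappa\lambda^{(1)}\partial_i\phi_-\quad(i=0,3).$$
Therefore, for all $z$,
$$
\begin{aligned}
-\lambda^{(1)}z^{(1)}&\le\kappa\theta\lambda^{(1)}z^{(3)}+C\kappa|z-z^*|^2,\\
\lambda^{(0)}&=\kappa z^{(0)}+\kappa\lambda^{(1)}z^{(3)}+O(|z-z^*|^2).
\end{aligned}\tag{4.13}
$$

**Step 1: an energy balance.** Coordinate 1 receives no noise, so the energy it dissipates must arrive through the coupling. Its components satisfy the linear relations (1.2) by themselves, so (4.2) applies to them. We have
$$2F_k^{(1)}x_{k+1}^{(1)}\ge(F_k^{(1)})^2-(\Delta x_k^{(1)})^2,\qquad
\lambda_k^{(1)}=-(\tau_k-\omega\rho_k)\Delta x_k^{(1)}-F_k^{(1)}-\rho_kr_k^{(1)}.$$
Thus, for large $k$,
$$
2F_k^{(1)}x_{k+1}^{(1)}+(2-\alpha)\rho_k(r_k^{(1)})^2+(\tau_k-\omega\rho_k)(\Delta x^{(1)}_k)^2\ge c\eta_k(\lambda_k^{(1)})^2.
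$$
Sum (4.2) for this coordinate, and use (4.13) and Lemma 4.2. This gives
$$
\kappa\theta\sum_{k\le n}\mathbb E\lambda_k^{(1)}z_k^{(3)}\ge c\sum_{k\le n}\eta_k\mathbb E(\lambda_k^{(1)})^2-(C\kappa+o(1))n^{1-\gamma}.\tag{4.14}
$$

**Step 2: coordinate 1 is excited.** Let $q_k=\langle(0,\mathbf n),w_k\rangle$. The formula for $\lambda^{(3)}$ gives
$$|q_k|\le2|\lambda_k^{(1)}|+C(\mathcal D_k^{1/2}+\rho_k\mathcal D_k).$$
The expectation of the last term, averaged over $n/2\le k\le n$, tends to zero because $\delta<\gamma$.

Fix $h>0$ and let $\ell=\lfloor h/s_n^2\rfloor=o(n)$. For $n/2\le k\le n$, iterate Lemma 4.3 from step $k-\ell$. The noise in coordinate 0 lies in $\ker B$, and the noise in coordinate 2 is a multiple of $B^\top\mathbf n'$. Hence
$$
q_k=q_k^\circ-\sum_{j=k-\ell}^{k-1}s_j\,\varrho(\vartheta_k-\vartheta_{j+1})\,\nu_j^{(2)}+O\Big(\sum_{j=k-\ell}^{k-1}|e_j|\Big).
$$
Here $q_k^\circ$ depends only on samples before step $k-\ell$, and
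$$\varrho(t)=\tfrac12(\sigma_+\sin\sigma_+t-\sigma_-\sin\sigma_-t).$$
Direct integration gives $\int_0^t\varrho^2=t/4+O(1/(\kappa\theta))$. Also $\vartheta_k-\vartheta_{k-\ell}\ge h/(2s_n)$ and $s_n\le s_j\le Cs_n$. Comparison with a Riemann sum shows that the Gaussian sum has variance at least $ch$, provided $\kappa\theta\ge Cs_n/h$ and $n$ is large.

The Gaussian sum is independent of $q_k^\circ$. By Lemmas 4.2 and 4.3, the expected error term is at most $Ch$ on average over $k$. So the average of $\mathbb E|q_k|$ is at least $c\sqrt h-Ch$. Fix $h$ small enough to make this positive. Jensen's inequality then gives
$$\sum_{k\le n}\eta_k\mathbb E(\lambda_k^{(1)})^2\ge cn^{1-\gamma},$$
with $c$ independent of $\kappa$.

**Step 3: the bias.** Now fix $\kappa$ so small that the right side of (4.14) is at least $cn^{1-\gamma}$. The condition $\kappa\theta\ge Cs_n/h$ becomes $\theta\ge C_0n^{-(\gamma-\delta)/2}$. Coordinate 0 of (4.6), together with (4.13), gives
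$$
(1+\kappa)(\mathbb E\bar x_n^{(0)}-\theta)=-\frac\kappa n\sum_{k\le n}\mathbb E\lambda_k^{(1)}z_k^{(3)}+O(\varepsilon_n).
$$
This proves (3.3).

If $\gamma+\delta\le1$, then $\varepsilon_n=o(n^{-(\gamma+\delta)/2})$. At $\theta=C_0n^{-(\gamma-\delta)/2}$ we therefore have
$$|\mathbb ER_n|=|\mathbb E\bar x_n-x^*|\ge cn^{-(\gamma+\delta)/2}.$$
The matching upper bound, and uniform efficiency when $\gamma+\delta>1$, follow from Theorem 3.1(a). ∎

### 4.5 Proof of Theorem 3.3

Now $\rho_k=\rho$. Put $a=\alpha\rho$ and $t_k=\sum_{j<k}s_j^2$.

**Step 1: the limit equation.** For $\mu\in\mathcal C$, the subgradient inequality shows that $0$ minimizes $\chi+\langle\mu,\varphi\rangle$. Thus $Q+K(\mu)\succeq0$. On $\mathbb R^d\times\mathcal C$, the function $\mathcal L$ is therefore strongly convex in $y$ and affine in $\mu$, which gives
$$\langle b(w)-b(w'),w-w'\rangle\ge c|y-y'|^2.$$
Since $B^\top$ is injective, no nonzero orbit of $e^{tJ}$ has an identically zero $y$-component. It follows that $\bar b$ is strongly monotone on $\mathcal W$ and that $\bar\Sigma\succ0$.

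Normally reflected equations with Lipschitz coefficients in a closed convex set with nonempty interior have unique strong solutions [3, 23]. Here $\bar b$ is locally Lipschitz, and $\langle\bar b(w),w\rangle\ge0$ prevents explosion. Two solutions with the same noise satisfy
$$|W_t-W'_t|\le e^{-ct}|W_0-W_0'|.$$
So there is a unique stationary solution $W$. Every solution on $\mathbb R$ with bounded second moments has its law.

**Step 2: convergence in the rotating frame.** For $t_k\le t_n+t<t_{k+1}$, put $U^n(t)=e^{\vartheta_kJ}$ and $W^n(t)=e^{-\vartheta_kJ}w_k$. We show that $W^n\Rightarrow W$ locally uniformly.

Fix a bounded window of values of $t$. In this step, sums and maxima run over the corresponding indices $k$. On the window, $s_k/s_n\to1$ uniformly. By (4.3) and Doob's inequality, $\max|w_k|$ and $\sum\mathcal D_k$ are $O_P(1)$.

*Residuals.* From (4.1) and $r_{k+1}=r_k-\Delta z_k+A\Delta x_{k+1}$,
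$$
|r_{k+1}|^2+(2/\alpha-1)|\Delta z_k|^2\le|r_k|^2+C\eta_k^{1/2}\mathcal D_{k+1}.
$$
The time unit before the window contains an index with $|r_k|^2=O_P(\eta_n)$. Summing from that index gives $\max|r_k|^2+\sum|\Delta z_k|^2=o_P(1)$. Hence $\max|z_k|$ and $\sum|\Delta r_k|^2$ are also $o_P(1)$.

Put $v_k=P^\perp(\lambda_k+\rho z_k)$. Then $|v_k|\le C|z_k|$ and $aP^\perp r_k=\Delta v_k$. Summation by parts and Cauchy–Schwarz give
$$a\sum|P^\perp r_k|^2=o_P(1)-\sum\langle v_{k+1},\Delta r_k\rangle=o_P(1).$$
So $d_k=P^\perp(z_k-Ax_k)$ satisfies $\sum|d_k|^2=o_P(1)$.

*Expansion.* Let $\hat z_k\in\mathcal M$ and $\zeta_k=z_k-\hat z_k$ be as in the proof of Lemma 4.1. They are defined throughout the window with probability tending to one. Into (4.12), substitute (4.5), Lemma 4.1, and the identities
$$x_k=s_ky_k/a,\qquad Pr_k=Bx_{k+1}-Pz_k,\qquad Pz_k=\zeta_k-\varphi(P^\perp z_k).$$
Expanding $\varphi$ and $e^{s_kJ}$ to second order gives
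$$
e_k=-s_k^2b(w_k)+s_k^2Ew_k-a(0,\zeta_k)+e_k',\qquad E=\tfrac12\operatorname{diag}(B^\top B,-BB^\top).
$$
The partial sums of $e^{-\vartheta_{k+1}J}e_k'$ are uniformly $o_P(1)$, because $e'_k$ consists of three kinds of terms.

- The martingale differences $s_k\beta_k$ and $s_k^2B\nu_k$ have total variance $O(\eta_n)$.
- The term $s_k\rho A^\top P^\perp r_k=s_kA^\top\Delta v_k/\alpha$ contributes $O(\max|v_k|)$ after summation by parts. Indeed, the increments of $s_ke^{-\vartheta_{k+1}J}$ are $O(s_k^2)$.
- The remaining terms are bounded by $O_P(1)\big[s_k(\eta_k+\mathcal D_k)+(s_k+|z_k|)|d_k|+|z_k|^3+1/k\big]$, uniformly in $k$. The sum of these bounds is $o_P(1)$.

We can therefore write $W^n=Y^n-L^n$, where $L^n$ has increments $ae^{-\vartheta_kJ}(0,\zeta_k)$. It has total variation $O_P(1)$, and its jumps are uniformly $o_P(1)$. The sequence $Y^n$ is tight, with continuous limit points. Its noise part converges to $\bar\Sigma^{1/2}\mathsf B$, by Lindeberg's functional central limit theorem and Weyl equidistribution of $e^{tJ}$ in $\mathbb G$.

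*Averaging.* For every continuous $\phi$, uniformly over subintervals $I$ of the window,
$$
\int_I\phi(U^n(t),W^n(t))\,dt-\int_I\int_{\mathbb G}\phi(U,W^n(t))\,dU\,dt=o_P(1).\tag{4.15}
$$
To prove this, replace $W^n$ by a step function on a grid of mesh $h$. By the decomposition above, the error in $L^1(dt)$ tends to zero in probability as $n\to\infty$ and then $h\to0$. On each cell the phase advances by about $h/s_n\to\infty$, so Weyl's theorem applies.

By (4.15), we may replace the drift by its group average. The average of $U^\top EU$ vanishes, because $4E=J'J-JJ'$ with $J'(y,\mu)=(B^\top\mu,By)$.

Outer semicontinuity of $\partial g$ gives $\max\operatorname{dist}(\mu_k,\mathcal C)=o_P(1)$. Apply (4.15) to $\phi(U,w)=\operatorname{dist}(Uw,\mathbb R^d\times\mathcal C)$. Its group average vanishes exactly on $\mathcal W$, so
$$
\int\operatorname{dist}(W^n(t),\mathcal W)\,dt=o_P(1).\tag{4.16}
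$$

*Reflection.* By continuity of $\partial g$ along $\mathcal M$, every $\mu'\in\mathcal C$ is within $o_P(1)$ of $\partial g(\hat z_k)$, uniformly in $k$ and $\mu'$. Monotonicity between $z_k$ and $\hat z_k$ gives $\langle\mu_k-\mu',\zeta_k\rangle\ge-o_P(1)|\zeta_k|$. Consequently,
$$
\int_u^t\langle W^n-w',dL^n\rangle\ge-o_P(1),\tag{4.17}
$$
uniformly in $u<t$ and $w'\in\mathcal W$. Expanding the square, as in [23], gives
$$
|W^n(t)-w'-Y^n(t)+Y^n(u)|^2\le|W^n(u)-w'|^2+O_P(1)\operatorname*{osc}_{[u,t]}Y^n+o_P(1).
$$
By (4.16), with probability tending to one, every grid cell contains a time $u$ at which $W^n(u)$ is close to $\mathcal W$. Take $w'$ to be its projection. The last inequality then proves asymptotic equicontinuity of $W^n$ in the interior of the window.

By (4.15)–(4.17), every limit point solves (3.4). The window was arbitrary, and $\|w_k\|_4$ is bounded by Lemma 4.2. Step 1 therefore gives $W^n\Rightarrow W$.

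**Step 3: loss of memory.** Let block $i$ be $\{k:i\le t_k<i+1\}$, and let $n_i$ be its size. The sizes grow polynomially in $i$, and $n_is_k^2\to1$ uniformly on block $i$. Define
$$Z_i=n_i^{-1/2}\sum_{k\in\text{block }i}s_k\Xi(y_k,\mu_k).$$
These variables are bounded in $L^4$. By Step 2, the finite-dimensional distributions of $(Z_{i+j})_j$ converge, as $i\to\infty$, to those of
$$Z_j^\infty=\int_j^{j+1}\bar\Xi(W_t)\,dt.$$
The covariances converge as well.

Consider a second run $(x_k',z_k',\lambda_k')$ in which all samples before block $i-\ell$ are replaced by independent copies. Mark differences between the two runs by a tilde. Inequality (4.2) applies to these differences, and $\langle\tilde\lambda_k,\tilde z_k\rangle\ge0$. From block $i-\ell$ onward, the samples agree, so the argument of Lemma 4.2 has no noise term. It gives
$$
\mathbb E\tilde{\mathcal E}_{k+1}\le\mathbb E\tilde{\mathcal E}_k-c\,\mathbb E\tilde{\mathcal D}_k,\qquad \tilde{\mathcal D}_k:=|\tilde x_k|^2+|\tilde r_k|^2+|\Delta\tilde x_k|^2/\eta_k.
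$$
By (1.2a), $\eta_k|A^\top\tilde\lambda_k|^2\le C\tilde{\mathcal D}_k$. Since $B^\top$ is injective, Lemma 4.1 gives
$$|\tilde\lambda_k|+|\tilde z_k|\le C(|A^\top\tilde\lambda_k|+|z_k|+|z_k'|).$$
Hence
$$\mathbb E\tilde{\mathcal E}_{k+1}\le(1-c\eta_k)\mathbb E\tilde{\mathcal E}_k+C\eta_k\mathbb E\mathcal D_k.$$
The sum of $\mathbb E\mathcal D_k$ over each block is bounded. For $k$ in block $i$, we conclude that
$$\mathbb E(|\tilde y_k|^2+|\tilde\mu_k|^2)\le C\,\mathbb E\tilde{\mathcal E}_k\le C(e^{-c\ell}+1/n_i).$$

Let $Z_i^{(\ell)}$ be the conditional expectation of $Z_i$ given the samples in blocks $i-\ell,\dots,i$. The two values of $\Xi(y_k,\mu_k)$ differ by at most $C(|\tilde y_k|+|y_k||\tilde\mu_k|)$, and $\tilde\mu_k$ is bounded. Jensen's and Hölder's inequalities give
$$
\|Z_i-Z_i^{(\ell)}\|_1\le C(e^{-c\ell}+n_i^{-1/2}),\qquad \|Z_i-Z_i^{(\ell)}\|_2\le C(e^{-c\ell}+n_i^{-1/4}).\tag{4.18}
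$$

**Step 4: the central limit theorem.** In this step, sums run over the $O(n^{1-\gamma})$ blocks completed by step $n$. By (4.8) and $\gamma>1/2$,
$$
\sqrt nR_n=-\frac1{a\sqrt n}\sum_i\sqrt{n_i}\,Z_i+o_{L^1}(1).
$$
Let $\ell_n$ be a large multiple of $\lceil\log n\rceil$. By (4.18), replacing $Z_i$ by $Z_i^{(\ell_n)}$ changes the right side by $O(n^{1/2-\gamma})$ in $L^1$.

For fixed $j$, the variables $Z_i^{(j+1)}-Z_i^{(j)}$ are orthogonal as $i$ varies. Indeed, each has conditional mean zero given all blocks from $i-j$ onward, and the later ones are measurable with respect to those blocks. Summing (4.18) over $\ell\le j<\ell_n$ therefore gives
$$
\Big\|n^{-1/2}\sum_i\sqrt{n_i}\,(Z_i^{(\ell_n)}-Z_i^{(\ell)})\Big\|_2\le Ce^{-c\ell}+C\ell_nn^{-\gamma/4}.
$$

For fixed $\ell$, the variables $Z_i^{(\ell)}$ are $\ell$-dependent and bounded in $L^4$. Also $\max_in_i/n\to0$, $\sum_in_i/n\to1$ and $n_{i+1}/n_i\to1$. The covariance of $n^{-1/2}\sum_i\sqrt{n_i}Z_i^{(\ell)}$ is thus
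$$\sum_{|j|\le\ell}\operatorname{Cov}(Z_0^\infty,Z_j^\infty)+O(\ell e^{-c\ell})+o(1).$$
The central limit theorem for finitely dependent arrays [17] applies to the centered sum along any subsequence on which this covariance converges. Letting $\ell\to\infty$ proves the limit law in the theorem. The covariance integral converges by the contraction in Step 1.

**Step 5: resonance forces $\Sigma_{\rm res}\ne0$.** Suppose that (3.1) fails for $\mu,\mu'$ with eigenvalue $\sigma^2$. The orbit of $w=(B^\top\mu'/\sigma,\mu)$ is
$$
e^{tJ}w=\big(B^\top(\mu'\cos\sigma t-\mu\sin\sigma t)/\sigma,\ \ \mu\cos\sigma t+\mu'\sin\sigma t\big).
$$
Therefore
$$\bar\Xi(w)=\frac{\Xi(B^\top\mu',\mu)-\Xi(B^\top\mu,\mu')}{2\sigma}\ne0.$$
So some coordinate $\phi$ of $\bar\Xi$ is a nonzero quadratic form. Let $\phi_0=\mathbb E\phi(W_0)$, and define
$$u(w)=\int_0^\infty\big(\mathbb E_w\phi(W_t)-\phi_0\big)\,dt,$$
where $\mathbb E_w$ refers to (3.4) started at $w$. By contraction, $u$ is continuous and has at most quadratic growth. The process
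$$u(W_t)-u(W_0)+\int_0^t(\phi(W_s)-\phi_0)\,ds$$
is a square-integrable martingale with stationary increments. Its variance at $t=1$ is the corresponding diagonal entry of $a^2\Sigma_{\rm res}$.

Let $\mathcal G=\frac12\operatorname{tr}(\bar\Sigma\nabla^2)-\bar b\cdot\nabla$. This operator is elliptic and has smooth coefficients. On any small ball in the interior of $\mathcal W$, optional stopping identifies $u$ with the classical solution of $\mathcal Gu=\phi_0-\phi$ that has the same boundary values [7, Theorem 6.13]. So $u$ is $C^2$ in the interior.

The stationary law charges every ball around an interior point $w_0$. To see this, add the drift $-\Lambda(W_t-w_0)$ to (3.4). By Girsanov's theorem, the law on $[0,1]$ stays equivalent. By Itô's formula and the reflection inequality, $\mathbb E|W_1-w_0|^2\to0$ for the modified equation as $\Lambda\to\infty$.

If the diagonal entry were zero, the martingale would vanish. Its quadratic variation would then force $\nabla u=0$ throughout the interior. Hence $\phi=\phi_0$ on an open set, which is impossible for a nonzero quadratic form. Thus $\Sigma_{\rm res}\ne0$.

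In that case $\sqrt nR_n$ cannot tend to zero in probability. Otherwise the deterministic sequence $-\sqrt n\,\mathbb ER_n$ would converge in law to a nonconstant Gaussian. Conversely, under nonresonance, Theorem 3.1(b) gives $\sqrt nR_n\to0$ in $L^1$, and so $\Sigma_{\rm res}=0$. ∎

## 5 Examples

In both examples we assume Assumptions I and III and strict complementarity.

### 5.1 Generalized lasso and group penalties

Let $g$ be a finite polyhedral convex function, or a sum of Euclidean norms of disjoint blocks of $z$. With a suitable $A$, this includes the fused lasso, total variation and the overlapping group lasso. Assumption II holds with an affine manifold, so the multiplier need not be unique. Theorem 3.1(b) gives efficiency for every $\gamma\in(1/2,1)$ and every $\delta\in[0,\gamma]$. A fixed penalty therefore costs nothing to first order on these problems.

### 5.2 A weighted nuclear norm

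In (3.2), resonance occurs only at $\theta=0$. With complex data, singular values come in equal pairs, and resonance can be typical.

Regard $\mathbb C^{2\times2}$ as $\mathbb R^8$. Let $Ax=Gx$ for an invertible complex matrix $G$, and let $g$ be a positive multiple of the nuclear norm
$$\|z\|_*=\big(|z|^2+2|\det z|\big)^{1/2}.$$
Suppose $z^*$ has rank one. Near $z^*$, the subgradients of the nuclear norm are $(z+D\det(z)^\top l)/\|z\|_*$, with $l\in\partial|\cdot|(\det z)$. So Assumption II holds with $\mathcal M=\{\det z=0\}$, and $B$ is onto.

Choose unitary bases in which $z^*=\operatorname{diag}(\sigma,0)$. Then $N\cong\mathbb C$ is the $(2,2)$ entry, and $\varphi(p)=-p_{21}p_{12}/(\sigma+p_{11})$. Put $\mathsf S=GG^{\mathsf H}$. We have $BB^\top=\mathsf S_{22}I$, so $N$ is a single eigenspace. For $p\in T=A(\ker B)$,
$$
\langle p,K(\mu)AA^\top\mu'\rangle=-\sigma^{-1}\operatorname{Re}\big(\overline{\mu}\,\mu'\,\mathsf S_{12}\,p_{21}\big),
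$$
where the overline denotes complex conjugation. Taking $\mu=1$ and $\mu'=\mathrm i$ shows that (3.1) holds exactly when $\mathsf S_{12}=0$.

The problem is therefore resonant unless the range of $z^*$ is spanned by an eigenvector of $GG^{\mathsf H}$. If $G$ is not a multiple of a unitary matrix, resonance holds on an open dense set of rank-one solutions. For these solutions and $\Sigma\succ0$, Theorem 3.3 shows that no fixed penalty is efficient, for any $\alpha\in(0,2)$ and $\gamma\in(1/2,1)$. By Theorem 3.1, every $\delta\in(1-\gamma,\gamma]$ restores efficiency.

## 6 Conclusion and discussion on future work

Under Assumptions I–III, the condition $\gamma+\delta>1$ plays the role for stochastic ADMM that $\gamma>1/2$ plays for stochastic gradient descent. The two conditions coincide in the proportional scaling of [15]. For a slower penalty, the new condition is necessary for a uniform guarantee. At a fixed penalty, under the hypotheses of Theorem 3.3, resonance is the only obstruction.

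Some questions remain open. The bias in Theorem 3.2 is a worst case over a family, and we do not decide efficiency at a single resonant problem when $0<\delta\le1-\gamma$. Theorem 3.3 describes the centered difference from the efficient expansion. It does not determine the size of $\mathbb ER_n$, nor assert that the variance of $\bar x_n$ itself increases. Hard constraints, for which the multipliers are unbounded, and step-dependent relaxation parameters are not covered.
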